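# On Quickest Flows with Quotas in Dynamic Networks – The Limits of the Parametric Min-Cost Flow Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quickest flow problem with one side constraint: at most $B$ units of flow in total may cross one designated arc. Without this quota, Lin and Jaillet solved the problem as a parametric min-cost flow problem, within the time bound of one cost-scaling computation.

We prove that, with numbers given in binary, deciding whether $F$ units can be sent within time $T$ under a single quota is PSPACE-complete, even if every $s$-$t$ path has at most three arcs. The same holds for min-cost dynamic flow when one arc has transit time 1 and all others have transit time 0. The main tool is a universality theorem. Up to an explicit quadratic, every integer function computed by a Boolean circuit is the value function of a parametric min-cost flow problem of polynomial size.

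Quotas on $k$ arcs leaving the source model the supplies of the quickest transshipment problem, which is solvable in polynomial time. Under the Strong Exponential Time Hypothesis, we show that this problem needs $(mk)^{1-o(1)}$ time on networks with $m$ arcs, and so does evaluating a parametric min-cost flow at $O(k)$ parameter values. Both bounds are tight for horizons $O(k)$ and polynomially bounded integer data.

## 1 Introduction

An arc of a static network has one natural limit, its capacity. An arc of a dynamic network has two: the rate at which flow may enter it, and the total amount that may cross it. A damaged bridge may tolerate only so many crossings during an evacuation, and a communication link may have a data allowance as well as a bandwidth. We call a limit on the total a *quota*.

Without quotas, time adds little difficulty. Ford and Fulkerson [10] showed that the largest amount that can be sent from $s$ to $t$ within time $T$ is

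$$F^*(T)=\max_v\,\{Tv-g(v)\},\tag{1.1}$$

where $g(v)$ is the minimum cost of a static flow of value $v$, with transit times as costs. The quickest flow problem asks for the least $T$ with $F^*(T)\ge F$. Lin and Jaillet [16] solved it in the time bound of one cost-scaling min-cost flow computation. They compared this with the theorem of Gallo, Grigoriadis and Tarjan [11] on parametric maximum flows. They also proposed extending the approach to min-cost flows with side constraints and to the quickest transshipment problem.

How far does this agreement between dynamic and static problems reach? Quotas are a natural test. One quota is the simplest side constraint on a dynamic flow. The supplies and demands of a transshipment are also quotas, placed on the arcs at a super-source and a super-sink.

We show that the agreement fails in both cases, under standard complexity assumptions. One quota on an interior arc makes the problem PSPACE-complete. Quotas on $k$ source arcs cost a factor of essentially $k$ in running time.

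**1.1 Related Work** Saho and Shigeno [17] gave a strongly polynomial refinement of the Lin–Jaillet approach. Static min-cost flows with polynomially bounded integer data can now be computed in $m^{1+o(1)}$ time [5]. Hoppe and Tardos [13] solved the quickest transshipment problem in polynomial time, and Schlöter, Skutella and Tran [18] gave a much faster algorithm. Both use submodular function minimization. We know of no earlier superlinear lower bound for deciding feasibility of a transshipment.

A quota is a special budget constraint, in which one arc has toll 1 and all others have toll 0. For general tolls, Klinz and Woeginger [15] proved weak NP-hardness, and Kamiyama [14] recently proved PP-hardness on a fixed graph. Fleischer and Skutella [8] gave an approximation scheme and showed that storage at nodes never lowers the cost. Skutella [19] showed that the quickest among the cheapest flows can be found in polynomial time. Our theorem restricts the side constraint to a single arc, whereas Kamiyama's restricts the graph. In a different model, without storage, Bläsius et al. [3] proved that one change of one capacity over time causes NP-hardness.

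Zadeh [23] showed that $g$ can have exponentially many breakpoints. Disser and Skutella [7] used a counting network to encode Partition in these breakpoints. Their construction is the closest predecessor of our universality theorem.

**1.2 Our Results** All data are integers given in binary, and completeness refers to polynomial-time many-one reductions.

THEOREM 1.1. *The following problems are PSPACE-complete, even in acyclic networks in which every $s$-$t$ path has at most three arcs.*

*(a) Given $F,B,T$ and an arc $e^*$, decide whether a dynamic flow with horizon $T$ and value at least $F$ can send at most $B$ units through $e^*$. Hardness holds even for $F=F^*(T)$.*

*(b) Given $F,B,T$ and nonnegative tolls, in a network where one arc has transit time 1 and all others have transit time 0, decide whether a dynamic flow with horizon $T$ and value at least $F$ can have total toll at most $B$.*

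Thus it is PSPACE-complete to decide whether one quota delays the quickest flow at all. Unless NP = PSPACE, no class of solutions that can be written down and checked in polynomial time can replace the temporally repeated flows. Our reduction uses exponentially large capacities and horizons. Large horizons are unavoidable unless P = PSPACE, since time expansion solves both problems in pseudo-polynomial time.

The proof rests on the fact that the function (1.1) can be programmed.

THEOREM 1.2. *Given $N$ and a Boolean circuit computing a function $A:\{0,\dots,N\}\to\mathbb Z$, one can construct in polynomial time a network and integers $T_0,M,\lambda,\mu$ such that*

$$F^*(T_0+y)=My^2+\lambda y+\mu+A(y)\qquad(y=0,\dots,N).\tag{1.2}$$

Some added term is necessary, because $F^*$ is convex. Our last result assumes the Strong Exponential Time Hypothesis (SETH).

THEOREM 1.3. *Assume SETH, and fix $0<\gamma\le1$ and $\epsilon>0$. Neither of the following tasks can be solved in $O((mk)^{1-\epsilon})$ time, even in acyclic networks with $m$ arcs, polynomially bounded data, and $k=m^{\gamma-o(1)}$.*

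*(a) Decide whether given supplies at $k$ sources can reach a single sink within time $T=k$.*

*(b) Compute $F^*(1),\dots,F^*(2k)$ for one source and one sink.*

By [5], one maximum flow in the time-expanded network solves (a), and $2k$ separate min-cost flows solve (b), each in $(mk)^{1+o(1)}$ time. So under SETH, time expansion is optimal for transshipments in this range, up to subpolynomial factors. Part (b) shows that, unlike in [11], many parameter values cannot in general be handled for the price of one.

**Organization:** Section 2 expresses a quota through layered cuts. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorem 1.3. Section 5 lists open questions. The longer technical proofs are in the appendices.

## 2 Mathematical Models and Layered Cuts

**2.1 Preliminaries**

**Network:** $G=(V,E)$ is a directed graph, possibly with parallel arcs. No arc enters $s$ or leaves $t$. Each arc $e$ has a capacity $u_e$, a transit time $\tau_e$ and a toll $c_e$, all nonnegative integers. For a quota on $e^*$ we take $c_{e^*}=1$ and all other tolls 0. We write $z^+=\max\{z,0\}$.

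**Dynamic Flow:** A dynamic flow with horizon $T$ consists of integrable rates $f_e:[0,T-\tau_e)\to[0,u_e]$. Flow entering $e$ at time $\theta$ leaves it at time $\theta+\tau_e$. Every node other than $s$ has nonnegative excess at all times, and every node other than $s,t$ has excess zero at time $T$. The value $\mathrm{val}(f)$ is the final excess of $t$, and the toll is $c(f)=\sum_e c_e\int f_e$. By [8], forbidding storage would not change the problems in Theorem 1.1.

**Time-Expanded Network:** This static network has nodes $(v,\theta)$ for $\theta=0,\dots,T-1$. An arc $e=(v,w)$ has a copy from $(v,\theta)$ to $(w,\theta+\tau_e)$, with capacity $u_e$ and cost $c_e$, whenever both ends exist. Free uncapacitated arcs join $(v,\theta)$ to $(v,\theta+1)$. Integrating over unit intervals turns a dynamic flow into a static flow from $(s,0)$ to $(t,T-1)$ with the same value and toll. Constant rates on unit intervals give the converse [9].

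**Lagrangian Value:** For an integer reward $\alpha\ge0$, let

$$L(\alpha)=\max_f\,\{\alpha\cdot\mathrm{val}(f)-c(f)\}.\tag{2.3}$$

**Hinge Form:** A hinge form in integer variables $x_1,x_2,\dots$ is an affine function with integer coefficients plus a sum of terms

$$u\,(x_v-x_w-\delta)^+\qquad(u\in\mathbb Z_{\ge0},\ \delta\in\mathbb Z),\tag{2.4}$$

where we also allow the constant $x_0=0$. A hinge form $H(y,x)$ *represents* a function on a set of integers if the function equals $\min_xH(y,x)$ on that set. Lipschitz constants of a hinge form can be read off from its coefficients.

**2.2 Formulations and Feasibility Conditions** A cut over time gives each node a time at which it joins the source side. With tolls we need $\alpha$ such cuts, which we call *layers*.

LEMMA 2.1. *For integers $T,\alpha\ge1$,*

$$L(\alpha)=\min\sum_{e=(v,w)}u_e\sum_{j=1}^{\alpha-c_e}\big(\pi^j_w-\pi^{j+c_e}_v-\tau_e\big)^+,\tag{2.5}$$

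*where $\pi^1,\dots,\pi^\alpha$ range over $\{0,\dots,T\}^V$ with $\pi^j_s=0$ and $\pi^j_t=T$. This value is unchanged if $(\tau,T)$ and $(c,\alpha)$ are exchanged.*

*Proof.* See Appendix A. □

For $\alpha=1$ and $c=0$, this is the Ford–Fulkerson cut formula for $F^*(T)$.

LEMMA 2.2. *Let $\bar\alpha=T\sum_ec_e$ and $F\ge0$. A dynamic flow with value at least $F$ and toll at most $B$ exists if and only if $F\le F^*(T)$ and $\alpha F-B\le L(\alpha)$ for $\alpha=0,\dots,\bar\alpha$.*

*If $L(\alpha)=\alpha F_0-B_0$ for all large $\alpha$, then $F^*(T)=F_0$, and $B_0$ is the least toll of a flow of that value.*

*Proof.* See Appendix A. □

With one quota, consecutive layers in (2.5) interact through a single term. The next lemma lets us choose the rest of each layer freely. For a hinge form $H$ and an integer $R\ge0$, define

$$J_\alpha(x^1,\dots,x^\alpha)=\sum_{j=1}^{\alpha}H(x^j)+R\sum_{j=1}^{\alpha-1}\big(x_2^j-x_1^{j+1}\big)^+.\tag{2.6}$$

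LEMMA 2.3. *Let $\Delta\ge1$ be an integer bounding every $|\delta|$ in $H$. From $H,R,\Delta$ one can construct in polynomial time an integer $F_0$ and an acyclic network with one quota arc, horizon $T=3\Delta$, and at most three arcs on every path, with the following property. Whenever $J_\alpha$ attains its minimum over all integer points at a point with entries in $[-\Delta,\Delta]$, we have $L(\alpha)=\alpha F_0+\min J_\alpha$.*

*Proof.* See Appendix A. □

## 3 Hardness of a Single Quota

We reduce from the evaluation of quantified Boolean formulas, which is PSPACE-complete [20]. Minimizing (2.6) is a convex problem along a chain of exponential length. For our choice of $H$, its optimality conditions form a recurrence in two numbers, a cut time and a Lagrange multiplier. We program $H$ so that this recurrence evaluates the formula.

The argument has four steps:

1. Lemma 3.1 represents $y^2$ by a counter that tolerates small perturbations.
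2. Lemma 3.2 attaches an arbitrary circuit to the counter.
3. Lemma 3.3 evaluates a formula by a walk with two registers.
4. Lemma 3.4 shows that this walk gives a minimizer of (2.6).

LEMMA 3.1. *For $r\ge1$ one can construct, in time polynomial in $r$, a hinge form $\Phi$ with the following property. For each $y\in\{0,\dots,2^r\}$ there is a point $x(y)$ with $\|x(y)\|_\infty\le2^r$ such that*

$$\Phi(y,x)\ge y^2+\|x-x(y)\|_\infty$$

*for all $x$, with equality at $x=x(y)$.*

*Proof.* See Appendix B. □

LEMMA 3.2. *Given $N$ and a circuit computing $A:\{0,\dots,N\}\to\mathbb Z$, one can compute in polynomial time an integer $M_0$ with the following property. For every integer $M\ge M_0$, one can construct in polynomial time a hinge form representing $My^2+A(y)$ on $\{0,\dots,N\}$. The minima are attained with $\|x\|_\infty\le2N+2$.*

*Proof.* See Appendix B, which also deduces Theorem 1.2. □

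**Remark:** The counter is a cut version of the counting networks in [23, 7]. It uses the classical expansion of the parabola in tent maps (see, e.g., [22]). Simulating gates with geometrically decreasing capacities is due to Goldschlager, Shaw and Staples [12]. Here we must also cancel the contribution of the gates to the optimal value exactly.

A *word* is a sequence of integers $a_1,\dots,a_N$. Its *walk* starts with $z_0=0$ and $p_1=0$, and for $j=1,\dots,N$ sets

$$\kappa_j=\mathrm{sign}(p_j-a_j),\qquad z_j=z_{j-1}+\kappa_j,\qquad p_{j+1}=p_j+z_j.\tag{3.7}$$

The *cost* of the walk is $Q=\sum_{j=1}^N(z_j^2+2a_j\kappa_j)$.

LEMMA 3.3. *For every quantified Boolean formula there is a word of even length $N$, with $|a_j|\le N^2$, whose walk has $z_N=0$ and all $\kappa_j\in\{-1,1\}$. Moreover, the following can be computed from the formula in polynomial time:*

*(i) $N$ in binary, a circuit for $i\mapsto\sum_{j\le i}a_j$, and the number $\sum_{i\le N}\sum_{j\le i}a_j$;*

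*(ii) a number $Q_1$ such that $Q=Q_1$ if the formula is true, and $Q<Q_1$ otherwise.*

*Proof.* See Appendix B. □

**Remark:** Computing with few registers and then undoing intermediate results follows Barrington [1], Ben-Or and Cleve [2], and Cai and Furst [4]. Their updates are not available here, because convexity forces the updates in (3.7) to be monotone. We undo a result by computing its negation, and we keep the recursion stack in the low-order digits of the registers.

We now turn this word into a hinge form. Put $\sigma_j=\sum_{i=0}^{j-1}i^2$ and $A(d)=\sum_{j=1}^d(\sigma_j+a_j)$. Lemma 3.3(i) gives a circuit for $A$. Take $M_0$ from Lemma 3.2, and set

$$M=\max\{M_0,2N^3\},\qquad R=(2N+4)M,\qquad Y=N^2/2.$$

Define

$$U(y)=y^2+2My\quad(0\le y\le Y),\qquad W(d)=Md^2+Md+A(d)\quad(0\le d\le N).\tag{3.8}$$

Lemmas 3.1 and 3.2 give hinge forms representing $U$ and $W$. To each form, add the distance of its argument from the stated range, multiplied by $R$ plus a Lipschitz constant of the form. The new forms represent extensions $\hat U,\hat W$ to all integers. For every slope $\zeta$ with $|\zeta|\le R$, a minimizer of $U(y)-\zeta y$ on the range also minimizes $\hat U(y)-\zeta y$ on $\mathbb Z$. The same holds for $W$.

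Use $x_1$ as the argument of the first form. In the second form, use $x_2-x_1$ as the argument and replace each auxiliary variable $x_v$ by $x_v-x_1$; the result is again a hinge form. Let $H$ be the sum of the two forms, with disjoint auxiliary variables, minus $R(x_2-x_1)$. Minimizing $H$ over the auxiliary variables leaves

$$\hat U(x_1)+\hat W(x_2-x_1)-R(x_2-x_1).\tag{3.9}$$

LEMMA 3.4. *One can compute in polynomial time a number $\Gamma_0$ such that $\min J_\alpha=\Gamma_0+Q/4$ for every $\alpha\ge N+2$. The minimum is attained at a point with entries in $[-4N^2,4N^2]$.*

*Proof.* For $0\le j\le N$ define

$$y_j=\frac{j^2+z_j}{2},\qquad P_j=\sum_{i=0}^{j-1}(2y_i+2M).$$

For $1\le j\le N$, the difference $d_j=y_j-y_{j-1}$ equals $j$ if $\kappa_j=1$, and $j-1$ otherwise. So the $y_j$ are nondecreasing integers from $y_0=0$ to $y_N=Y$. For these $j$ we also have

$$P_j=2Mj+\sigma_j+p_j,\qquad \beta_j:=W(j)-W(j-1)=2Mj+\sigma_j+a_j.\tag{3.10}$$

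Since $|p_j|,|a_j|\le N^2$ and $M\ge2N^3$, both numbers lie strictly between $(2j-1)M$ and $(2j+1)M$. Hence $\beta_i<P_j$ for $i<j$, and $\beta_i>P_j$ for $i>j$. The sign of $P_j-\beta_j$ is $\kappa_j$. It follows that $d_j$ minimizes $W(d)-P_jd$.

Renumber the layers as $j=j_0,\dots,N+1$, where $j_0=N+2-\alpha\le0$. Set $y_j=0$ for $j<0$, and $y_{N+1}=Y+N$. Set $P_j=0$ for $j_0\le j<0$, and $P_{j_0-1}=P_{N+1}=R$. All $P_j$ lie in $[0,R]$, so

$$R\,(x_2^j-x_1^{j+1})^+\ \ge\ (R-P_j)(x_2^j-x_1^{j+1}).\tag{3.11}$$

Write $d^j=x_2^j-x_1^j$. From (3.9) and (3.11) we obtain

$$J_\alpha\ \ge\ \sum_{j=j_0}^{N+1}\Big(\big[\hat U(x_1^j)-(P_j-P_{j-1})x_1^j\big]+\big[\hat W(d^j)-P_jd^j\big]\Big).\tag{3.12}$$

Every bracket is minimized by $x_1^j=y_{j-1}$ and $x_2^j=y_j$:

- For $j\le0$, both slopes are nonpositive and $U,W$ are increasing on their ranges, so both minimizers are 0.
- For $1\le j\le N$, we have $P_j-P_{j-1}=U'(y_{j-1})$, and the second bracket was treated above.
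- For $j=N+1$, we have $R-P_N>3M\ge U'(Y)$ and $R>\beta_i$ for all $i$, so the minimizers are $Y$ and $N$.

This choice makes (3.11) tight. With optimal auxiliary variables, it therefore minimizes $J_\alpha$. The bounds in Lemmas 3.1 and 3.2 keep all entries in $[-4N^2,4N^2]$. Since $U(0)=W(0)=0$,

$$\min J_\alpha=\sum_{j=0}^NU(y_j)+\sum_{j=1}^NW(d_j)+W(N)-R(Y+N).$$

Now expand

$$U(y_j)=U(j^2/2)+\tfrac12z_j(j^2+2M)+\tfrac14z_j^2,$$
$$W(d_j)=\tfrac12\big(W(j-1)+W(j)\big)+\tfrac12\kappa_j(2Mj+\sigma_j+a_j).$$

Because $z_0=z_N=0$, summation by parts gives $\sum_j\kappa_j(2Mj+\sigma_j)=-\sum_jz_j(2M+j^2)$. Thus $\min J_\alpha=\Gamma_0+Q/4$, where

$$\Gamma_0=\sum_{j=0}^NU(j^2/2)+\sum_{j=1}^NW(j)+\tfrac12W(N)-R(Y+N).$$

Closed formulas for power sums and Lemma 3.3(i) give $\Gamma_0$ in polynomial time. □

*Proof.* [Proof of Theorem 1.1]

**Hardness of (a):** Apply Lemma 2.3 to $H$ and $R$, with $\Delta$ the maximum of $4N^2$ and all $|\delta|$ in $H$. By Lemma 3.4,

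$$L(\alpha)=\alpha F_0+\Gamma_0+Q/4\qquad(\alpha\ge N+2).\tag{3.13}$$

By Lemma 2.2, $F^*(T)=F_0$, and the least amount that a flow of this value sends through $e^*$ is the integer $-\Gamma_0-Q/4$. Take $F=F_0$ and $B=\lfloor-\Gamma_0-Q_1/4\rfloor$. The instance is feasible exactly when $Q\ge Q_1$, that is, when the formula is true.

**Hardness of (b):** Fix $\alpha=N+2$ and exchange transit times with tolls. The arc $e^*$ now has transit time 1, and all other arcs have transit time 0. By Lemma 2.1, the Lagrangian value for horizon $\alpha$ and reward $T$ is the number $L(\alpha)$ in (3.13).

Let $F'=\alpha\sum_eu_e$, which bounds the value of every flow in this network. Add an arc $(s,t)$ with capacity $F'$, transit time 0 and toll $T$. The least toll for sending $F'$ units is then $TF'-L(\alpha)$. This is at most $\lfloor TF'-\alpha F_0-\Gamma_0-Q_1/4\rfloor$ exactly when the formula is true.

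**Space complexity:** By Lemma 2.2 it suffices to compute $F^*(T)$, which takes polynomial time, and to compute $L(\alpha)$ for one $\alpha\le\bar\alpha$ after another. In case (a), every term of (2.5) involves one layer or two consecutive layers. To minimize over an interval of layers with fixed end layers, try every value of the middle layer and recurse on both halves. The recursion has depth $O(\log\alpha)$ and stores polynomially many bits per level. In case (b), first exchange $(\tau,T)$ and $(c,\alpha)$, and proceed in the same way. □

## 4 Lower Bounds for Transshipments and Parametric Flows

SETH states that for every $\epsilon>0$ there is a $q$ such that $q$-SAT on $n$ variables has no $O(2^{(1-\epsilon)n})$-time algorithm. We use the following consequence, due to Williams [21]. For every $\epsilon'>0$ there is a constant $C$ such that no $O(n^{2-\epsilon'})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{C\log n}$ contain an orthogonal pair, one vector from each set.

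Counting non-orthogonal vectors with unit-capacity arcs is a known device from lower bounds for incremental maximum flow [6]. Here transit times take the place of graph updates.

*Proof.* [Proof of Theorem 1.3] We may assume that no vector is zero. Split the first set into $O(n/k)$ groups of $k=\lceil n^\gamma\rceil$ vectors, repeating vectors if needed. For each group $\mathbf a_1,\dots,\mathbf a_k$ we build, in near-linear time, an instance with $n\le m=O(n\log n)$ arcs. Its solution will show whether some $\mathbf a_i$ is orthogonal to some vector $\mathbf b$ of the second set. An $O((mk)^{1-\epsilon})$-time algorithm would then contradict SETH with $\epsilon'=\min\{\epsilon,\gamma\}/2$.

Both networks have a node for every coordinate $j$ and for every vector $\mathbf b$. They have an arc $(j,\mathbf b)$ whenever $\mathbf b[j]=1$, and an arc $(\mathbf b,t)$ for every $\mathbf b$. These arcs have capacity 1 and transit time 0.

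**Part (a):** Add sources $s_1,\dots,s_k$, each with supply $n$. Join $s_i$ to each coordinate $j$ with capacity $n$ and transit time $i-\mathbf a_i[j]$.

For $T=k$, the time-expanded network has exactly $kn$ copies of arcs into $t$, so a feasible flow saturates all of them. The copy of $(\mathbf b,t)$ at time $\theta$ is reachable from $s_i$ only if $\theta\ge i$, or if $\theta=i-1$ and $\langle\mathbf a_i,\mathbf b\rangle>0$. By induction on $i$, the $n$ copies at time $i-1$ must all be served by $s_i$, and they exhaust its supply. Hence feasibility implies that no pair is orthogonal.

Conversely, suppose that no pair is orthogonal. At time 0, let each $s_i$ send one unit to each $\mathbf b$ through a coordinate shared by $\mathbf a_i$ and $\mathbf b$. This flow is feasible.

**Part (b):** Let $K=n+1$. For each coordinate $j$ and each $x=1,\dots,k$, add an arc $(s,j)$ and an arc $(j,t)$, both with transit time $x-1$. Choose their capacities so that, for every $x$,

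- the first $x$ arcs from $s$ to $j$ have total capacity $K(4x+2\mathbf a_x[j])$, and
- the first $x$ arcs from $j$ to $t$ have total capacity $K(4x+1)$.

All these capacities are positive. Take $T=2i-1$ with $1\le i\le k$, and let $G_j(\pi_j)$ be the contribution of these $2k$ arcs to a cut $\pi$. Minimizing the cut formula over each $\pi_{\mathbf b}$ gives

$$F^*(T)=\min_\pi\Big\{\sum_jG_j(\pi_j)+\sum_{\mathbf b}\big(T-\min_{j:\,\mathbf b[j]=1}\pi_j\big)\Big\}.$$

The increment $G_j(x)-G_j(x-1)$ is the capacity of the first $\min\{x,k\}$ arcs from $s$, minus that of the first $\min\{T-x+1,k\}$ arcs to $t$. It is less than $-K$ for $x<i$, equals $K(2\mathbf a_i[j]-1)$ for $x=i$, and exceeds $K$ for $x>i$. A unit change of $\pi_j$ changes the second sum by at most $n<K$. So the minimum has $\pi_j=i-\mathbf a_i[j]$, and

$$F^*(2i-1)=\sum_jG_j(i-\mathbf a_i[j])+n(i-1)+\#\{\mathbf b:\langle\mathbf a_i,\mathbf b\rangle>0\}.$$

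Prefix sums give the first term for all $i$ with $O(k\log n)$ operations. The last term is less than $n$ exactly when $\mathbf a_i$ has an orthogonal partner. □

## 5 Conclusions and Future Research

The quickest flow problem is easy because it asks for one point of a parametric min-cost flow curve. By Theorem 1.2, the whole curve can hold the output table of an arbitrary circuit. A single quota links exponentially many points of such curves, and the problem becomes PSPACE-complete. Supplies at $k$ sources keep the problem polynomial, but under SETH they can require the work of $k$ separate min-cost flow computations.

Two questions remain. First, can the quickest transshipment problem be solved in $(mk)^{1+o(1)}$ time for all polynomially bounded horizons? Theorem 1.3 would make such an algorithm optimal. Second, what is the complexity of one quota in planar or series-parallel networks? Our networks contain general circuits, so the reduction does not cover these classes.

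## A Proofs of the Results in Section 2

*Proof.* [Proof of Lemma 2.1] Linear programming duality in the time-expanded network gives

$$L(\alpha)=\min_\psi\sum_{e=(v,w)}u_e\sum_{\theta=0}^{T-1-\tau_e}\big(\psi(v,\theta)-\psi(w,\theta+\tau_e)-c_e\big)^+,\tag{A.1}$$

where $\psi$ is nondecreasing in $\theta$, $\psi(s,0)=\alpha$ and $\psi(t,T-1)=0$. By total unimodularity we may take $\psi$ integral. Truncating it to $[0,\alpha]$ increases no term. Then $\psi(s,\cdot)=\alpha$ and $\psi(t,\cdot)=0$.

Given such a $\psi$, set $\pi_v^j=\#\{\theta:\psi(v,\theta)<j\}$. For each arc, the inner sums of (A.1) and (2.5) both count the pairs $(\theta,j)$ with

$$\psi(w,\theta+\tau_e)<j\le\psi(v,\theta)-c_e.$$

So the minimum in (2.5) is at most $L(\alpha)$.

Conversely, given arbitrary layers, set $\psi(v,\theta)=\#\{j:\pi_v^j\le\theta\}$. This is feasible for (A.1). At most $c_e$ of the indices counted by $\psi(v,\theta)$ are at most $c_e$. Each other index has the form $j+c_e$ with $j\ge1$, and at most $\psi(w,\theta+\tau_e)$ of those satisfy $\pi_w^j\le\theta+\tau_e$. Hence

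$$\big(\psi(v,\theta)-\psi(w,\theta+\tau_e)-c_e\big)^+\le\#\{j:\pi_v^{j+c_e}\le\theta<\pi_w^j-\tau_e\}.$$

Summing over $\theta$ proves the reverse inequality.

For the symmetry, let $\mathcal B=\{0,\dots,T-1\}\times\{0,\dots,\alpha-1\}$ and $\mathcal U_v=\{(\theta,i)\in\mathcal B:\psi(v,\theta)+i\ge\alpha\}$. This identifies the functions $\psi$ with the families of upward closed subsets of $\mathcal B$ that have $\mathcal U_s=\mathcal B$ and $\mathcal U_t=\emptyset$. The inner sum of (A.1) counts the points of $\mathcal U_v$ whose translate by $(\tau_e,c_e)$ lies in $\mathcal B\setminus\mathcal U_w$. This description is symmetric in the two coordinates. □

*Proof.* [Proof of Lemma 2.2] Let $h(v)$ be the least toll of a flow of value $v\in[0,F^*(T)]$. As a min-cost flow value function in the time-expanded network, $h$ is convex and piecewise linear. It is nondecreasing, since $h\ge0=h(0)$. Its slopes are costs of simple residual paths, so they are integers in $[0,\bar\alpha]$.

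Since $L(\alpha)=\max_v\{\alpha v-h(v)\}$, we get $h(F)=\max_{\alpha\in\{0,\dots,\bar\alpha\}}\{\alpha F-L(\alpha)\}$ for $F\le F^*(T)$. We also get $L(\alpha)=\alpha F^*(T)-h(F^*(T))$ for $\alpha\ge\bar\alpha$. Both claims follow. □

*Proof.* [Proof of Lemma 2.3] Create a node $v$ for each variable $x_v$ with $v\ne0$, and read its cut time as $\pi_v=x_v+2\Delta$.

Using $(-z)^+=z^+-z$, rewrite every hinge term that involves $x_0$ as $u(x_v-\delta)^+$ plus an affine function. An arc $(s,v)$ with capacity $u$ and transit time $2\Delta+\delta$ contributes exactly this hinge to each layer.

For every other term $u(x_v-x_w-\delta)^+$, create a node $\nu$ and arcs $(s,\nu)$, $(\nu,v)$, $(\nu,w)$. They have capacity $u$ and transit times $0$, $\Delta+\delta$, $\Delta$, respectively. With $\pi_\nu=\Delta+\zeta$, they contribute

$$u\big[\Delta+\zeta+(x_v-\delta-\zeta)^++(x_w-\zeta)^+\big]\ \ge\ u(\Delta+x_w)+u(x_v-x_w-\delta)^+.\tag{A.2}$$

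Equality holds for $\zeta=\max\{x_v-\delta,x_w\}$. If $|x_v|,|x_w|\le\Delta$, this choice has $0\le\pi_\nu\le3\Delta$.

Add one more gadget of this kind for $R(x_2-x_1)^+$, and let $e^*$ be its arc $(\nu,2)$. In layer $j\ge2$, (A.2) applies to this gadget with $x_v=x_2^{j-1}$ and $x_w=x_1^j$. In layer 1 the term of $e^*$ is absent. The gadget then contributes at least $R(\Delta+x_1^1)$, with equality for $\zeta=x_1^1$.

It remains to correct the linear coefficient of each $x_v$ by some integer $\lambda_v$. If $\lambda_v>0$, add an arc $(s,v)$; if $\lambda_v<0$, add an arc $(v,t)$. Give it capacity $|\lambda_v|$ and transit time 0. It contributes $\lambda_vx_v$ plus a constant.

Let $F_0$ be the resulting constant per layer, minus the constant term of $H$. The objective of (2.5) is always at least $\alpha F_0+J_\alpha$, and equality can be attained whenever all variables lie in $[-\Delta,\Delta]$. Every arc goes forward in the order $s$, gadget nodes, variable nodes, $t$. □

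## B Proofs of the Results in Section 3

*Proof.* [Proof of Lemma 3.1] The variables are $h_i,l_i$ for $0\le i\le r$. Define the expressions

$$(\xi_r,\eta_r)=(y,0),\qquad(\xi_0,\eta_0)=(h_1-1,\ l_1),$$
$$(\xi_{i-1},\eta_{i-1})=(h_i-2^{i-2},\ l_i+2^{i-2})\quad(2\le i\le r),$$

and the hinge forms

$$C_i=h_i-l_i+2\big[(\xi_i-h_i)^++(\eta_i-h_i)^++(l_i-\xi_i)^++(l_i-\eta_i)^+\big],$$
$$\Phi=\sum_{i=0}^r2^iC_i-\frac{4^r-1}{3}.$$

The point $x(y)$ is obtained by setting $h_i=\max\{\xi_i,\eta_i\}$ and $l_i=\min\{\xi_i,\eta_i\}$ for $i=r,\dots,0$. Let $d_i$ be the value of $\xi_i-\eta_i$ at this point, where $C_i=|d_i|$.

We have $d_r=y$ and $d_{i-1}=|d_i|-2^{i-1}$. Hence $|d_i|\le2^i$ and $d_i^2=d_{i-1}^2+2^i|d_i|-4^{i-1}$. Also $d_0^2=|d_0|$. Summing these identities gives $\Phi(y,x(y))=y^2$.

At $x(y)$ we have $\xi_i+\eta_i=y$ for $i\ge1$, and $\xi_0+\eta_0=y-1$. This gives $\|x(y)\|_\infty\le2^r$ and, for later use,

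$$h_0=\lfloor y/2\rfloor,\qquad l_0+1=\lceil y/2\rceil,\qquad 1-C_0=y\bmod2.\tag{B.3}$$

At an arbitrary point $x$, let $\epsilon_i=|h_i-\max\{\xi_i,\eta_i\}|+|l_i-\min\{\xi_i,\eta_i\}|$. Then $C_i\ge|\xi_i-\eta_i|+\epsilon_i$. Sorting pairs does not increase their $\ell_1$-distance. By induction, $(h_i,l_i)$ is therefore within $\ell_1$-distance $\sum_{i'\ge i}\epsilon_{i'}$ of its value at $x(y)$. In particular, $|\xi_i-\eta_i|\ge|d_i|-\sum_{i'>i}\epsilon_{i'}$. Thus

$$\Phi(y,x)\ge y^2+\sum_i\epsilon_i\Big(2^i-\sum_{i'<i}2^{i'}\Big)=y^2+\sum_i\epsilon_i\ge y^2+\|x-x(y)\|_\infty.\qquad\square$$

*Proof.* [Proof of Lemma 3.2] Let $r\ge1$ be least with $2^r\ge N+1$, and extend $A$ to $\{0,\dots,2^r\}$ by zeros. Write $o=y\bmod2$. We first represent $My^2+oA(y)$.

**Gates:** A *median gate* is a new variable $g$ with three inputs $i_1,i_2,i_3$, each an earlier variable (or $x_0$) plus a constant. Its cost is the hinge form $|g-i_1|+|g-i_2|+|g-i_3|$. This cost is at least the range of the inputs plus the distance from $g$ to their median. It equals the range when $g$ is the median.

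We describe the gates with the counter at $x(y)$ and every gate at its median. Put $\mathbf 0=h_0$ and $\mathbf 1=l_0+1$. A Boolean wire is a pair of expressions. For odd $y$ it will equal $(\mathbf 1,\mathbf 0)$ if true and $(\mathbf 0,\mathbf 1)$ if false. For even $y$, both components will equal $\mathbf 0=\mathbf 1=y/2$. Constants are thus available, and negation swaps the components.

For $1\le i\le r$, stage $i$ consists of two gates, with inputs $(\xi_i,\mathbf 0,\mathbf 1)$ and $(\eta_i,\mathbf 0,\mathbf 1)$. If $y$ is odd, then $d_i$ is odd, and these gates form a wire for the statement $d_i>0$. For either parity, (B.3) shows that their total cost is $|d_i|+o$.

For odd $y$, the signs of $d_1,\dots,d_r$ determine $y$ through $|d_1|=1$ and $|d_i|=d_{i-1}+2^{i-1}$. So a polynomial-size circuit of three-input majority gates, negations and constants computes the bits of $A(y)$ from these wires.

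For each majority gate, in topological order, add a stage of eight median gates, one for each way of choosing one component from each of its three input wires. The gate on the three first components and the gate on the three second components form the output wire. For odd $y$, exactly two of the eight input triples are constant. The stage therefore costs $6o$, whatever the truth values are.

Write $A(y)=\sum_b\gamma_b\,\mathrm{bit}_b$ in two's complement, so that $\gamma_b=\pm2^b$. Let $g_b$ be the first component of the wire for bit $b$. The affine function $O=\sum_b\gamma_b(g_b-\mathbf 0)$ then equals $oA(y)$.

**Weights:** Let $E_q$ be the cost of stage $q$. Working from the last stage to the first, choose a positive integer $\omega_q$ that bounds the Lipschitz constant, in each single variable, of $O+\sum_{q'>q}\omega_{q'}E_{q'}$. These weights need only polynomially many bits.

Starting from any point, reset the gates to the medians of their inputs, stage by stage. No reset increases $O+\sum_q\omega_qE_q$.

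Put $\Omega=\sum_{q\le r}\omega_q+6\sum_{q>r}\omega_q$ and

$$H'=O+\sum_q\omega_qE_q-\sum_{i=1}^r\omega_iC_i-\Omega(1-C_0).$$

With the counter at $x(y)$, the minimum of $H'$ over the gates is $oA(y)$.

Let $M$ be at least $\omega_1,\dots,\omega_r$, and at least a Lipschitz constant of $H'$ in the counter variables for the maximum norm. Then $M\Phi+H'$ is a hinge form, because every $C_i$ has a nonnegative total coefficient. By Lemma 3.1, moving the counter variables to $x(y)$ does not increase it. Hence it represents $My^2+oA(y)$. At the minimizer all gates equal $\lfloor y/2\rfloor$ or $\lceil y/2\rceil$, so all entries are at most $2^r\le2N+2$ in absolute value.

**Even arguments:** Apply the same construction, with new variables, to the function $y\mapsto A(y-1)$, and substitute $y+1$ for $y$. This represents $M'(y+1)^2+(1-o)A(y)$ on $\{0,\dots,N\}$ for every sufficiently large $M'$. Add the two forms and subtract $M'(2y+1)$. We may take $M_0$ to be the sum of the two thresholds. □

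*Proof.* [Proof of Theorem 1.2] Take the form $H(y,x)$ from Lemma 3.2 with $M=M_0$. Apply the construction of Lemma 2.3 without the quota gadget, with $\Delta\ge2N+2$. Omit the arc that corrects the linear coefficient of $y$. Add $\Delta$ to the transit times of the arcs entering the node of $y$, and merge this node with $t$.

Set $T_0=3\Delta$. For horizon $T_0+y$, the modified arcs contribute to a cut exactly what they did with $\pi_y=y+2\Delta$. The omitted arc and the other arcs into $t$ change the objective by a fixed affine function of $y$. So every cut has capacity at least $H(y,x)+\lambda y+\mu$, for explicit integers $\lambda,\mu$. Equality can be attained at the minimizer from Lemma 3.2. Now apply Lemma 2.1 with $\alpha=1$ and $c=0$. □

*Proof.* [Proof of Lemma 3.3] We may assume that the formula has $D$ variables and prefix $\forall\exists\cdots\forall\exists$. Label each leaf of the complete binary tree of depth $D$ with the truth value of its assignment. Label each inner node with the NOR of its children. Two levels of NOR compute an AND of ORs, so the root carries the value of the formula. Write $v(\nu)\in\{0,1\}$ for the label of node $\nu$.

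**The word:** Set $\rho=64^{D+2}$. For $0\le\ell\le D+1$ let

$$S_\ell=\rho^{D+1-\ell},\qquad n_0=4S_0,\qquad n_\ell=8(4n_{\ell-1}+S_\ell)\ \ (\ell\ge1),\qquad K_\ell=S_\ell n_\ell/2,$$

and let $N=n_{D+1}/4$. These numbers have $O(D^2)$ bits, and $N$ and all $K_\ell$ are even.

We write $[a]^S$ for $S$ copies of the letter $a$, and $-w$ for the word $w$ with all letters negated. A node $\nu$ of height $\ell$ receives a word $w(\nu)$ of length $n_\ell$.

Let $Z=[-N^2]^{S_0}[N^2]^{S_0}$. A leaf receives $ZZ$ if its label is 1, and $Z(-Z)$ otherwise.

Let $\nu$ have height $\ell\ge1$, and let its children have words $w_0,w_1$ and labels $v_0,v_1$. For signs $\varepsilon_0,\varepsilon_1\in\{-1,1\}$, put $a=(\varepsilon_0+\varepsilon_1+1)K_{\ell-1}/2$. Define a *test* $X$ and a *block* $B_{\varepsilon_0\varepsilon_1}$ by

$$X=(\varepsilon_0w_0)(\varepsilon_1w_1)\,[a]^{S_\ell}\,(-\varepsilon_0w_0)(-\varepsilon_1w_1),\qquad B_{\varepsilon_0\varepsilon_1}=X(-X).$$

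The letters of a block outside its eight child words are its *own letters*. Set

$$w(\nu)=B_{--}\,(-B_{-+})\,(-B_{+-})\,(-B_{++}).$$

The final word is the single block $B_{++}$ of an extra node of height $D+1$, both of whose children are the root. It has length $N$. Its letters are at most $N^2$ in absolute value, because $S_\ell\le n_\ell\le N$ for $\ell\le D$.

**Prescribed steps:** The *margin* of the test $X$ is

$$\chi=\varepsilon_0(2v_0-1)+\varepsilon_1(2v_1-1)-1.$$

Over the four sign patterns it takes the values $1,-1,-1,-3$, and

$$K_{\ell-1}(\varepsilon_0v_0+\varepsilon_1v_1)-a=\chi K_{\ell-1}/2.\tag{B.4}$$

We prescribe the step $+1$ at the leaf letters $-N^2$, and the step $-1$ at the leaf letters $N^2$. At the own letters of $X$ we prescribe $\mathrm{sign}\,\chi$. Negating a word negates its prescribed steps. We first analyze these steps and then show that they obey (3.7).

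We claim that, for a node $\nu$ of height $\ell\le D$, the prescribed steps of $w(\nu)$ started at $z=0$ have three properties:

- they return to $z=0$;
- they have $\sum_jz_j=K_\ell\,v(\nu)$;
- their cost is a number $q_\ell$ that depends only on $\ell$.

The word $-w(\nu)$ then has the opposite sum and the same cost.

Put $n_{-1}=0$ and $b_\ell=2\sum_{i=0}^{S_\ell-1}i^2+(4n_{\ell-1}+1)S_\ell^2$. The word $Z$ returns to 0 with $\sum z_j=S_0^2$. This proves the claim for leaves, with $q_0=2b_0-8N^2S_0$.

Consider a block at height $\ell$, and put $\varsigma=\mathrm{sign}\,\chi$. Write $z=z'+z''$, where $z'$ collects the steps at own letters and $z''$ those in child words. Then $z''=0$ at own letters. Also $z'=\varsigma S_\ell$ on the four middle child words, and $z'=0$ on the other four. The block returns to 0. The sums of $z''$ over the eight child words cancel, so

$$\sum z_j=\sum z'_j=\varsigma S_\ell(4n_{\ell-1}+S_\ell)=\varsigma K_\ell/4.\tag{B.5}$$

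The cost of the block has four parts. The child words contribute $8q_{\ell-1}$. The squares of $z'$ contribute $b_\ell$. The terms $2a_j\kappa_j$ at own letters contribute $4a\varsigma S_\ell$. The cross terms $2z'z''$ contribute $-4\varsigma S_\ell K_{\ell-1}(\varepsilon_0v_0+\varepsilon_1v_1)$. By (B.4), the total is

$$8q_{\ell-1}+b_\ell-2S_\ell K_{\ell-1}|\chi|.\tag{B.6}$$

Exactly one of the four blocks of $\nu$ has $\varsigma=1$, and it is $B_{--}$ exactly when $v(\nu)=1$. So by (B.5), $w(\nu)$ has $\sum z_j=K_\ell v(\nu)$. The four values $|\chi|$ sum to 6, so

$$q_\ell=32q_{\ell-1}+4b_\ell-12S_\ell K_{\ell-1}.$$

This proves the claim.

**The prescribed steps are the walk:** Compute $z_j$ and $p_j=\sum_{i<j}z_i$ from the prescribed steps. It suffices to show that $\mathrm{sign}(p_j-a_j)$ is the prescribed step at every position. At leaf letters this follows from $|p_j|<N^2$.

Consider an own letter in an occurrence of $\pm X$ at height $\ell$. The number $p_j$ is linear in the earlier steps, which fall into three groups.

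1. *Completed child words of the current occurrence of the node.* Those in earlier tests cancel. The two in the current test contribute $\pm K_{\ell-1}(\varepsilon_0v_0+\varepsilon_1v_1)$.
2. *Completed child words of the occurrences that enclose it.* These are disjoint and have heights $\ell'\ge\ell$. Each contributes at most $K_{\ell'}\le S_\ell n_{\ell'}$ in absolute value, so together they contribute at most $S_\ell N$.
3. *Own letters of the current and the enclosing occurrences.* Their steps have partial sums at most $\sum_{\ell'\ge\ell}S_{\ell'}\le2S_\ell$ in absolute value, so they contribute at most $2S_\ell N$.

By (B.4), $p_j-a_j$ is within $3S_\ell N$ of $\pm\chi K_{\ell-1}/2$. Since $n_{i}\le34n_{i-1}$ for $i\ge1$, we have $3N\le3\cdot34^{D+1}S_0<\rho S_0$. Therefore

$$3S_\ell N<S_{\ell-1}S_0\le K_{\ell-1}/2,$$

and the sign is as prescribed. In particular, all steps are $\pm1$ and $z_N=0$.

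**Part (ii):** The final block has $\chi=1$ if the formula is true, and $\chi=-3$ otherwise. By (B.6) we may take $Q_1=8q_D+b_{D+1}-2S_{D+1}K_D$.

**Part (i):** The letters of every $w(\nu)$ sum to zero. To compute a prefix sum, add the own letters already passed, skip the completed child words, and descend into the incomplete child word, if there is one. This needs at most one leaf label and no inner label. It takes polynomial time, and so yields the required circuit.

In $\sum_{i\le N}\sum_{j\le i}a_j$, a subword with letter sum zero contributes an amount that does not depend on its position. The final block contains four copies of the root word and four of its negation, so their contributions cancel. As in (B.5), its own letters contribute $aS_{D+1}(4n_D+S_{D+1})$, where $a=3K_D/2$. □
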